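# Minimax Rates for Robust Fair Multisource Learning with Arbitrary Group Compositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data for fair classifiers often comes from many sources. These serve different populations, and some may be corrupted. Iofinova, Konstantinov and Lampert showed that filtering the sources yields uniformly good estimates of risk and demographic parity, provided that all sources are large and the clean ones have nearly the same group composition. We remove both conditions and determine the optimal error up to absolute constants, for every source size, every number of corrupted sources and every way in which a protected group is spread over the clean sources. The rate is given by a fractional knapsack problem. It is attained by a filter that also covers equal opportunity, equalized odds and overlapping groups. In the original setting, let there be $N$ sources of size $n$, of which a fraction $\alpha\le1/3$ is corrupted. With VC dimension $d$, minority mass $\tau$ and heterogeneity $\eta$, the minimax error for demographic parity at constant confidence is of order

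$$\min\Big\{1,\ \eta+\sqrt{\frac{d}{Nn\tau}}+\frac{\alpha}{\sqrt{n\tau}}+\frac{\alpha}{n\tau}\Big\}.$$

The previous bound was of order $\eta/\tau+\sqrt{d/(n\tau^3)}$, up to logarithms. Our results are statistical, and we do not claim that the filter is efficient.

## 1 Introduction

A fairness-aware learner needs to know how each candidate classifier treats each protected group. When its data is collected from several providers, two things make this hard. Some providers may send manipulated data. In addition, a group may be common at a few providers and almost absent from the rest, so that a few manipulated sources can outweigh the honest evidence about it.

Iofinova et al. (2022) addressed the first difficulty with the filtering algorithm FLEA. Their main theorem says that, if most sources are clean, the retained data estimates risk and demographic parity uniformly to within $O(\eta)+\widetilde O(n^{-1/2})$. This bound does not improve with more sources or with fewer corruptions. It also excludes the second difficulty, since every clean source must contain many members of each group, in nearly the target proportions.

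This paper treats both difficulties together. We introduce the *effective size* of a group, which counts the clean examples that remain informative after the adversary has spent its budget optimally. We show that it determines the minimax error.

- We give an estimator and a source filter whose error is governed by the effective size, without logarithmic losses (Theorem 2). A variant that knows neither the group compositions nor the number of corruptions only adds $O(\log\log(Nn))$ to the VC dimension.
- We prove a matching lower bound for each list of group compositions separately. For a suitable hypothesis class it also holds for learning a fair classifier (Theorem 3).
- As a special case we obtain the minimax rates in the setting of Iofinova et al., down to an honest majority of one source (Theorem 1).

## 2 Preliminaries and related work

We write $\wedge$ and $\vee$ for minimum and maximum. The symbols $C$ and $\asymp$ refer to absolute constants, and $C$ may change from line to line. All suprema are assumed measurable, as is automatic for countable classes.

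### 2.1 Fair classification

An example is a point $(x,y,a)$ of $\mathcal Z=\mathcal X\times\{0,1\}\times\{0,1\}$, consisting of an input, a label and a protected attribute. Under a target distribution $p$, the risk and the demographic parity violation of $h\in\mathcal H$ are

$$\mathcal R_p(h)=p(h(x)\ne y),\qquad \Gamma_p(h)=p(h(x)=1\mid a=0)-p(h(x)=1\mid a=1).$$

Their empirical versions $\mathcal R_S,\Gamma_S$ use the empirical distribution $p_S$ of a dataset $S$. An empirical probability conditioned on an empty sample is set to $1/2$.

We handle such quantities together. Let $\mathcal C$ be a collection of $k$ *groups* $g\subseteq\mathcal Z$ with $p(g)>0$, which may overlap. Each group has a class $\mathcal F_g$ of events of VC dimension at most $d$, where $d\ge1$. The task is to estimate $p(F\mid g)$ for all $g\in\mathcal C$ and $F\in\mathcal F_g$.

The risk corresponds to $g=\mathcal Z$ and the events $\{h(x)\ne y\}$. Demographic parity uses the groups $\{a=0\},\{a=1\}$ and the events $\{h(x)=1\}$. Equal opportunity and equalized odds (Hardt et al., 2016) use the same events, with groups that fix both $a$ and $y$. In each case one can take $d=\operatorname{VC}(\mathcal H)$.

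### 2.2 Robust multisource learning

**Sources of equal size.** Let $\alpha$ be the fraction of corrupted sources. Qiao and Valiant (2018) obtained the optimal error $\eta+\alpha/\sqrt n$ for distributions on a finite domain, when $\alpha<1/900$ and there are enough sources. For VC classes and constant confidence, the bound of Konstantinov et al. (2020) gives excess risk of order $\sqrt{d/(Nn)}+\alpha\sqrt{(d+\log N)/n}$. Jain and Orlitsky (2020) gave a filter with uniform error $O(\alpha\sqrt{\log(1/\alpha)/n})$, for $\alpha\le0.4$ and $N$ at least of order $d\log(n/\alpha)/\alpha^2$. Tian et al. (2026) obtain nearly optimal rates for smooth, locally strongly convex risks.

These results concern unconditional quantities. Dividing such a guarantee by the mass $\tau$ of a group gives at best $\alpha/(\tau\sqrt n)$, which Theorem 1 shows to be suboptimal.

**Sources of unequal size.** For a single sub-Gaussian mean, Chen et al. (2022) cap the weights of the largest sources and show that the sizes of those sources cannot help. Their bound can exceed the optimum by a polynomial factor (see Section 3.3). Ng et al. (2026) determine, up to polylogarithmic factors, the rate for one Gaussian mean under privacy constraints, when all sources are contaminated independently with the same probability. In our problem the estimates must be uniform over a VC class, and the group counts are random. The adversary also chooses the group counts of its own sources.

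**Techniques.** We build on several known ideas:

- Bounded scores of block means go back to Catoni-type and median-of-means estimators. Minsker (2018) proves uniform bounds for them.
- Comparing counts with exact binomial laws is due to Qiao and Valiant (2018).
- Capping the evidence of each observation appears in Huber (1965) and Chen et al. (2022).
- Our adaptation follows Lepski (1991), and our selection step is a minimum distance rule in the sense of Yatracos (1985).
- The lower bound combines the arguments of Le Cam and Assouad (see Tsybakov, 2009) with the familiar fact that contamination can hide a small total variation distance (Chen et al., 2018).

## 3 Fair multisource learning

There are $N$ sources $S_1,\dots,S_N$ of $n$ examples each. An unknown set $G$ of $K$ sources is clean, and source $i\in G$ samples from a distribution $p_i$. The remaining $b=N-K$ sources are arbitrary. The *profile* of a group $g$ is the list of expected counts $m_i=np_i(g)$, $i\in G$.

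Suppose the distribution within $g$ is perturbed by about $\varepsilon$. Under an optimal coupling, the data of a clean source changes only with some probability. When it does change, the adversary can cancel its evidence by submitting the other version as one extra source. That probability is therefore the expected cost of neutralizing the source, which motivates the following definition.

**Definition 1 (Effective size and rate).** For $\varepsilon\in(0,1]$ and $m\ge0$, let

$$t(m,\varepsilon)=1-\exp\big(-\varepsilon(m\wedge\sqrt m)-\varepsilon^2m\big).$$

The *effective size* of $g$ at accuracy $\varepsilon$ is

$$M_g(\varepsilon)=\min\Big\{\sum_{i\in G}(1-f_i)m_i:\ f\in[0,1]^G,\ \sum_{i\in G}f_i\,t(m_i,\varepsilon)\le b\Big\}.$$

For $D\ge1$, the *rate* of $g$ is

$$r_g(D)=\inf\big(\{\varepsilon\in(0,1]:\varepsilon^2M_g(\varepsilon)\ge D\}\cup\{1\}\big).$$

Without corruptions this is the usual rate $1\wedge\sqrt{D/\sum_i m_i}$.

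### 3.1 The voting filter

Fix $g$ and $F$. Let $c_i$ be the number of examples of $S_i$ in $g$, and $X_i(F)$ the number in $F\cap g$. Each source casts a bounded vote on whether $p(F\mid g)$ exceeds a candidate value $\theta\in[0,1]$. Let $\phi(z)=\sin z$ for $|z|\le\pi/2$ and $\phi(z)=\operatorname{sign}z$ otherwise. The vote function is

$$\psi_c(x,\theta)=\mathbb E\,\phi\Big(\frac{x-B}{\sqrt c}\Big),\qquad B\sim\operatorname{Bin}(c,\theta),$$

with $\psi_0=0$. It takes values in $[-1,1]$ and is continuous and nonincreasing in $\theta$.

For an accuracy $\varepsilon$ and a cap $T>0$, the total vote is

$$V_{\varepsilon,T}(\theta)=\sum_{i=1}^N\big(T\wedge\bar w(c_i)\big)\,\psi_{c_i}(X_i(F),\theta),\qquad \bar w(c)=\varepsilon\sqrt c+\varepsilon^2c.$$

Given a threshold $\Lambda>0$, define the interval $J_{\varepsilon,T}=[\theta^-,\theta^+]$ by

$$\theta^-=\inf\big(\{\theta:V_{\varepsilon,T}(\theta)\le\Lambda\}\cup\{1\}\big),\qquad \theta^+=\sup\big(\{\theta:V_{\varepsilon,T}(\theta)\ge-\Lambda\}\cup\{0\}\big).$$

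It is nonempty, because every $\theta\in[0,\theta^-)$ has $V_{\varepsilon,T}(\theta)>\Lambda$ and is hence at most $\theta^+$.

**Algorithm 1.** The parameters are $\Lambda$ and, for each group, finite sets $\mathcal E_g$ of accuracies and $\mathcal T_g$ of caps, and an offset $s_g$. Steps 1 and 2 are run for each $g$ and $F\in\mathcal F_g$.

1. For each $\varepsilon\in\mathcal E_g$, start at $1/2$ and project successively onto the intervals $J_{\varepsilon,T}$, in decreasing order of $T\in\mathcal T_g$. Call the result $\theta_\varepsilon$.
2. Start at $1/2$ and project successively onto $[\theta_\varepsilon-\varepsilon,\theta_\varepsilon+\varepsilon]$, in increasing order of $\varepsilon\in\mathcal E_g$. Call the result $\widehat\theta_g(F)$.
3. Let $S_I$ denote the pooled data of the sources in $I$. Return $S=S_I$, where $I$ minimizes
$$\max_{g\in\mathcal C}\Big(\sup_{F\in\mathcal F_g}\big|p_{S_I}(F\mid g)-\widehat\theta_g(F)\big|-s_g\Big)$$
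over all $I\subseteq[N]$ with $|I|>N/2$.

As with FLEA, the output is an unweighted union of sources, so any fairness-aware learner can be run on it.

### 3.2 Choice of parameters

We consider two versions. Neither uses the heterogeneity $\eta$.

The *tuned* version is given $b$ and the profile of each group as an unordered list. It uses at most one accuracy and one cap per group, which are specified with the offsets in Appendix A.3. An entrywise lower bound on a profile may be given instead, in which case $r_g$ is computed from that bound. For this version put $Q=1$.

The *adaptive* version is given none of this. It takes $\mathcal E_g$ to be the powers of two in $[(Nn)^{-1/2},1]$, takes $\mathcal T_g$ to be the powers of two in $[1/N,2n]$, and sets $s_g=0$. For this version put $Q=(2+\log_2(Nn))^2$.

In both cases $|\mathcal E_g||\mathcal T_g|\le Q$. For a failure probability $\delta\in(0,1)$, we set

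$$L=\log(8kQ/\delta),\qquad \Lambda=C_1(d+L),$$

where $C_1\ge1$ is the absolute constant from Step 1 of Appendix A.3.

### 3.3 Theoretical analysis

#### 3.3.1 Assumptions and adversarial model

We use the adversary of Iofinova et al. The set $G$ is fixed before sampling, and the datasets $S_i\sim p_i^{\otimes n}$, $i\in G$, are independent. The other datasets may depend arbitrarily on the clean data, the distributions and the algorithm.

We measure heterogeneity within groups:

$$\eta_g=\max_{i\in G:\ p_i(g)>0}\ \sup_{F\in\mathcal F_g}|p_i(F\mid g)-p(F\mid g)|,$$

where an empty maximum is $0$. Nothing is assumed about the masses $p_i(g)$.

The *balanced setting* is the special case studied by Iofinova et al. There $\tau=p(a=0)\in(0,1/2]$, and each $p_i$ is within total variation distance $\eta$ of $p$, both jointly and conditionally on each value of $a$. They require $18\eta<\tau$, whereas we require only $2\eta\le\tau$.

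#### 3.3.2 Guarantees

We begin with the balanced setting, where the rate has a closed form. This result follows from the two general theorems after it.

**Theorem 1 (Balanced setting).** *Let $\operatorname{VC}(\mathcal H)=d\ge1$, $K>N/2$, $n\ge1$ and $\delta\in(0,1)$. Put*

$$\lambda=\log\frac K{K-b},\qquad \rho(m)=1\wedge\left(\sqrt{\frac{d+\log(1/\delta)}{(K-b)\,m}}+\frac{\lambda\wedge\sqrt\lambda}{m\wedge\sqrt m}\right).$$

*Given $K$ and $\tau$, the tuned filter returns a dataset $S$ such that, with probability at least $1-\delta$, for every adversary and all $h\in\mathcal H$,*

$$|\Gamma_S(h)-\Gamma_p(h)|\le6\eta+C\rho(n\tau),\qquad |\mathcal R_S(h)-\mathcal R_p(h)|\le3\eta+C\rho(n).$$

*If $d\ge2$ and $\delta\le1/100$, then for every such $\mathcal H$ no estimator improves either bound by more than an absolute constant factor.*

**Discussion.** The fairness bound in the proof of Iofinova et al. requires $n$ to be large, and is then of order

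$$\frac\eta\tau+\sqrt{\frac{d\log(en/d)+\log(N/\delta)}{n\tau^3}}.$$

Since $\lambda\le\log N$, Theorem 1 always gains at least a factor of order $1/\tau$. For $\alpha=b/N\le1/3$ we have $\lambda\asymp\alpha$ and $K-b\asymp N$, which gives the rate in the abstract. The sampling term is then that of the whole pooled dataset, and the corruption term contains neither $d$ nor a logarithm. At the other extreme, $K=b+1$, the fairness rate is $\eta+\sqrt{(d+\log(N/\delta))/(n\tau)}$, capped at one.

**Theorem 2 (Arbitrary group compositions).** *Run either version of Algorithm 1. Let $D=d+\log(kQ/\delta)$, $r_g=r_g(D)$ and $\eta=\max_g\eta_g$. With probability at least $1-\delta$, the following hold for every adversary, all $g\in\mathcal C$ and all $F\in\mathcal F_g$.*

*(a) The estimates satisfy*
$$|\widehat\theta_g(F)-p(F\mid g)|\le\eta_g+Cr_g.$$

*(b) If $K>N/2$, the tuned version returns a dataset with*
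$$|p_S(F\mid g)-p(F\mid g)|\le3\eta+Cr_g.$$
*The adaptive version satisfies the same bound with $\max_{g'}r_{g'}$ in place of $r_g$.*

For the lower bound, fix a group $g$, integers $n,K\ge1$ and $b\ge0$, masses $\tau_1,\dots,\tau_K\in[0,1]$, and $\eta\in[0,1/2]$. For each $i$ with $\tau_i<1$, fix a distribution $\nu_i$ on $\mathcal Z\setminus g$. Fix also $p(g)>0$ and the restriction of $p$ to $\mathcal Z\setminus g$. The learner may know all of these.

An instance is *admissible* if it has $b$ corrupted sources, $\eta_g\le\eta$, and clean distributions that are, in some order, $\tau_iq_i+(1-\tau_i)\nu_i$ with $q_i$ supported on $g$.

**Theorem 3 (Lower bound for every profile).** *Let $d\ge2$ and $\delta\le1/100$. Let $r=r_g(d+\log(1/\delta))$ be the rate of the profile $(n\tau_i)_{i\le K}$.*

*(a) Suppose $\mathcal F_g$ shatters $d$ points of $g$. For every possibly randomized estimator $\widehat\theta$, there is an admissible instance on which, with probability greater than $\delta$,*
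$$\sup_{F\in\mathcal F_g}|\widehat\theta(F)-p(F\mid g)|\ge\eta\vee\frac r{640}.$$

*(b) Let $g=\{a=0\}$, $p(g)<1$ and $\eta=0$. There are a class $\mathcal H$ of VC dimension $d$ and a common distribution for the group $\{a=1\}$ with the following property. For every learner with output $\widehat h\in\mathcal H$, there are an admissible instance and an $h^*\in\mathcal H$ with $\Gamma_p(h^*)=0$ such that, with probability greater than $\delta$,*
$$\mathcal R_p(\widehat h)-\mathcal R_p(h^*)+|\Gamma_p(\widehat h)|\ge\frac r{640}.$$

**Discussion.** The minimax error for a group is thus of order $\eta_g+r_g$, and the coefficient one of $\eta_g$ in Theorem 2(a) is optimal. The lower bound keeps everything outside $g$ fixed, so it also applies to a difference of rates between disjoint groups. Hence demographic parity, equal opportunity and equalized odds each have minimax error of order $\max_g(\eta_g+r_g)$, over the groups they involve. Guarantees for the last two were left open by Iofinova et al.

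Three examples show what the profile captures. In the last two, $D$ is constant and $b$ grows.

*An honest majority is not enough.* Suppose $\ell$ clean sources have $m_i=m$ and the others contain no members of $g$. If $\ell\le b$, then $r_g=1$, however large $K$ is. If $\ell=b+1$, then $r_g\asymp1\wedge\sqrt{(D+\log\ell)/m}$.

*Sampling error and corruption interact.* Take $2b$ clean sources with $m_i=b^3$ and $b^3$ with $m_i=1$. Even without the $b$ largest sources, the sampling error is $O(b^{-2})$. The budget suffices to neutralize all sources only when $\varepsilon=O(b^{-2})$. Nevertheless $r_g\ge b^{-3/2}/3$, because at that accuracy each large source costs less than $1/2$. So the rate is not the sum of these two separate limits.

*Small sources can be decisive.* Take $3b$ clean sources with $m_i=b$ and $b^2$ with $m_i=1$. The small sources alone give $r_g=O(1/b)$. For batches of these sizes, the bound of Chen et al. (2022) is at least of order $b^{-1/2}$.

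**Proof sketch.** The dual of the knapsack problem has a single variable, and this variable is the cap $T$. The corrupted sources move the total vote by at most $bT$. We show that, uniformly over $F$, the clean sources push it in the correct direction by the remaining part of the dual objective, minus $O(d+L)$.

This comparison may lose a constant factor in $\varepsilon$, but none in the number of votes, since the clean sources may lead by only one. We therefore use a contraction argument for sources with few group members and an exponential moment bound for the others. The primal solution describes the adversary in the lower bound. Appendix A gives the complete proofs.

### 3.4 Computational complexity

For a given event, $\widehat\theta_g(F)$ depends on two counts per source. It is obtained by bisection on monotone functions, each a sum of $O(Nn)$ terms. Step 3, as written, searches over subsets of sources and takes a supremum over $\mathcal F_g$. It is therefore much more expensive than the $O(N^2)$ pairwise comparisons of FLEA.

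## 4 Conclusion

The effective size of a group determines how accurately its treatment can be estimated from partly corrupted sources. This holds for every group composition and corruption level, and with an honest majority the optimal rate is attained by discarding sources. We have not determined whether the iterated logarithm in the adaptive version is necessary, or whether the coefficient $3$ in Theorem 2(b) is optimal.

## Appendix A: Complete proofs

Section A.1 states the concentration tools, and A.2 collects properties of the effective size. Sections A.3–A.5 prove Theorems 2, 3 and 1. Sections A.6 and A.7 prove Lemmas 2 and 3.

### A.1 Concentration tools and notation

The variables $\sigma_i,\sigma_i'$ are independent uniform signs. Besides standard inequalities, we use two published results.

*Vector contraction (Maurer, 2016).* Suppose real functions on a common index set satisfy $|\Psi_i(F)-\Psi_i(F')|\le\|(\xi_i,\zeta_i)(F)-(\xi_i,\zeta_i)(F')\|_2$ for all $i,F,F'$. Then

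$$\mathbb E\sup_F\sum_i\sigma_i\Psi_i(F)\le\sqrt2\,\mathbb E\sup_F\sum_i\big(\sigma_i\xi_i(F)+\sigma_i'\zeta_i(F)\big).$$

*Medians (Jogdeo and Samuels, 1968).* If a sum $Y$ of independent Bernoulli variables has integer mean $b$, then $b$ is a median of $Y$. By adding further Bernoulli variables, $\mathbb P(Y\le b)\ge1/2$ also holds when $\mathbb EY\le b$.

The first lemma is the standard VC bound with weights.

**Lemma 1.** *Let $\operatorname{VC}(\mathcal F)\le d$, let $Z_j$ be independent points, and let $w_j$ be real numbers. For an absolute constant $C_0$, both*

$$\sup_F\Big|\sum_j\sigma_jw_j\mathbf 1_F(Z_j)\Big|\qquad\text{and}\qquad\sup_F\Big|\sum_jw_j\big(\mathbf 1_F(Z_j)-\mathbb P(Z_j\in F)\big)\Big|$$

*have expectation at most $C_0\sqrt d\,\|w\|_2$. The second exceeds this bound by $y$ or more with probability at most $\exp(-2y^2/\|w\|_2^2)$.*

*Proof.* Condition on the points and give $Z_j$ mass $w_j^2/\|w\|_2^2$. By Haussler (1995), $\mathcal F$ has covering numbers at most $(C/s)^{Cd}$ at radius $s\le1$ in $L^2$ of this measure. Dudley's entropy integral bounds the first expectation, and symmetrization bounds the second. The tail bound is McDiarmid's inequality. ∎

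The next two lemmas carry the upper bound. Put $\kappa=1/400$ and fix $\varepsilon\in(0,1]$.

**Lemma 2 (Votes with fixed counts).** *Let $\operatorname{VC}(\mathcal F)\le d$. Suppose source $i$ has $c_i$ points drawn from $q_i$, all points being independent, and let $X_i(F)$ count those in $F$. Fix weights $0\le w_i\le\bar w(c_i)$ and $L>0$. With probability at least $1-2e^{-L}$, for all $F\in\mathcal F$ and $0\le\theta\le\min_iq_i(F)-\varepsilon$,*

$$\sum_iw_i\psi_{c_i}(X_i(F),\theta)\ge\sum_iw_i\big(1-e^{-\kappa\bar w(c_i)}\big)-C(d+L).$$

**Lemma 3 (Random counts).** *There is an absolute constant $\kappa_1\in(0,1)$ with the following property. If $c$ is binomial with mean $m$, $T>0$ and $Y=(T\wedge\bar w(c))(1-e^{-\kappa\bar w(c)})$, then*

$$-\log\mathbb Ee^{-Y}\ge\min\{T\,t(m,\kappa_1\varepsilon),\ \kappa_1^2\varepsilon^2m\}.$$

### A.2 Properties of the effective size

Fix a group, drop its subscript, and write $r=r(D)$ and $m_G=\sum_{i\in G}m_i$. The costs $t(m_i,\varepsilon)$ are nondecreasing in $\varepsilon$, so $M$ is nondecreasing. Also $M\le m_G$. Therefore

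$$r\ge1\wedge\sqrt{D/m_G},\qquad\text{and}\qquad \varepsilon^2M(\varepsilon)\ge(\varepsilon/r)^2D\quad\text{for }r<\varepsilon\le1.\tag{1}$$

Linear programming duality, with multiplier $T$ for the budget constraint, gives

$$\varepsilon^2M(\varepsilon)=\max_{T\ge0}\Phi(\varepsilon,T),\qquad \Phi(\varepsilon,T)=\sum_{i\in G}\min\{T\,t(m_i,\varepsilon),\ \varepsilon^2m_i\}-bT.\tag{2}$$

The function $\Phi$ is nondecreasing in $\varepsilon$ and in each $m_i$. It is concave in $T$ and vanishes at $T=0$. Hence

$$\Phi(\varepsilon,T)\ge\frac T{T_0}\,\Phi(\varepsilon_0,T_0)\qquad\text{for }\varepsilon\ge\varepsilon_0,\ 0<T\le T_0.\tag{3}$$

If the maximum in (2) is positive, it is attained at a breakpoint $T^*=\varepsilon^2m_i/t(m_i,\varepsilon)$ with $m_i>0$. The inequalities $\Phi(\varepsilon,T)\le NT$ and $1/(1-e^{-v})\le1+1/v$ then give

$$\varepsilon^2M(\varepsilon)/N\le T^*\le n+1.\tag{4}$$

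### A.3 Proof of Theorem 2

**Step 1: the votes point in the correct direction.** Fix $g,\varepsilon,T$, and condition on which clean examples lie in $g$. These examples are then independent, with laws $q_i=p_i(\cdot\mid g)$. Apply Lemma 2 to the clean sources with $c_i\ge1$, using $w_i=T\wedge\bar w(c_i)$.

The main term in that lemma is $\sum_{i\in G}Y_i$, where the $Y_i$ are independent variables of the form in Lemma 3. Markov's inequality for $\exp(-\sum_iY_i)$ shows that, with probability at least $1-e^{-L}$,

$$\sum_{i\in G}Y_i\ge\Phi(\kappa_1\varepsilon,T)+bT-L.$$

The corrupted sources contribute at least $-bT$ to the vote. The same argument applies to the complements of the events, and $\psi_c(c-x,1-\theta)=-\psi_c(x,\theta)$.

Choose $C_1$ so that $\Lambda$ covers the error terms, and take a union bound. With probability at least $1-6kQe^{-L}$, for all $g,F$, all $\varepsilon\in\mathcal E_g$, $T\in\mathcal T_g$ and $\theta\in[0,1]$,

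$$\begin{aligned}
V_{\varepsilon,T}(\theta)&\ge\Phi(\kappa_1\varepsilon,T)-\Lambda&&\text{if }\theta\le p(F\mid g)-\eta_g-\varepsilon,\\
V_{\varepsilon,T}(\theta)&\le\Lambda-\Phi(\kappa_1\varepsilon,T)&&\text{if }\theta\ge p(F\mid g)+\eta_g+\varepsilon.
\end{aligned}\tag{5}$$

The underlying event depends only on the clean data.

**Step 2: the estimates are accurate.** Fix $g,F$. Let $U_s$ be the closed interval of radius $\eta_g+s$ around $p(F\mid g)$. By (5) and the definition of $\theta^\pm$:

- If $\Phi(\kappa_1\varepsilon,T)\ge0$, then $J_{\varepsilon,T}$ meets $U_\varepsilon$.
- If $\Phi(\kappa_1\varepsilon,T)>2\Lambda$, then $J_{\varepsilon,T}\subseteq U_\varepsilon$.

We also use that projecting a point of an interval $U$ onto a closed interval that meets $U$ gives a point of $U$.

Suppose some $(\varepsilon_0,T_0)\in\mathcal E_g\times\mathcal T_g$ satisfies

$$\Phi(\kappa_1\varepsilon_0,T_0)>2\Lambda.\tag{6}$$

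Let $\varepsilon\ge\varepsilon_0$ be in $\mathcal E_g$. By (3), the projection at cap $T_0$ lands in $U_\varepsilon$, and the intervals for all smaller caps meet $U_\varepsilon$. Thus $\theta_\varepsilon\in U_\varepsilon$. In the second step of the algorithm, the interval for $\varepsilon_0$ therefore lies in $U_{2\varepsilon_0}$, and all later intervals meet $U_0$. Hence

$$|\widehat\theta_g(F)-p(F\mid g)|\le\eta_g+2\varepsilon_0.$$

It remains to find a pair satisfying (6). Put $\mu=5\sqrt{C_1}$ and $\bar\varepsilon=\mu r_g/\kappa_1$. Since $d+L\le4D$, we have $\mu^2D/2>2\Lambda$.

If $\bar\varepsilon>1/2$, part (a) is trivial because $\widehat\theta_g(F)\in[0,1]$. The tuned version then uses empty grids.

Otherwise, let $\varepsilon_0\in[\bar\varepsilon,2\bar\varepsilon]$. By (1), (2) and (4), there is $T^*\in[2/N,2n]$ with $\Phi(\kappa_1\varepsilon_0,T^*)\ge\mu^2D$. The tuned version takes $\varepsilon_0=\bar\varepsilon$, $\mathcal E_g=\{\varepsilon_0\}$ and $\mathcal T_g=\{T^*\}$. The adaptive grids contain some such $\varepsilon_0$, since $r_g\ge(Nn)^{-1/2}$, and some $T_0\in(T^*/2,T^*]$. This pair satisfies (6) by (3). In both cases the error is at most $\eta_g+4\bar\varepsilon$, which proves (a).

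**Step 3: the pooled data is accurate.** We first show that $G$ is a good choice of $I$. Consider a group with $\bar\varepsilon\le1/2$. Then $r_g\le1/10$, so (1) gives $m_G\ge D/r_g^2\ge8L$. By Chernoff's bound, $\sum_{i\in G}c_i\ge m_G/2$ except with probability $e^{-L}$.

Given the counts, the mean of $p_{S_G}(F\mid g)$ is a convex combination of the numbers $p_i(F\mid g)$. Lemma 1 shows that, except with a further probability $e^{-L}$,

$$\sup_F|p_{S_G}(F\mid g)-p(F\mid g)|\le\eta_g+C_2r_g.$$

We take the absolute constant $C_2$ to be at least $4\mu/\kappa_1$. This inequality is then trivial for the remaining groups, and (a) holds with constant $C_2$. The total failure probability is at most $8kQe^{-L}=\delta$.

The tuned version uses $s_g=2C_2r_g$. The objective in the third step of the algorithm is then at most $2\eta$ at $I=G$, which is feasible when $K>N/2$. So the minimizer satisfies $|p_S(F\mid g)-\widehat\theta_g(F)|\le2\eta+2C_2r_g$. Together with (a), this gives the bound $3\eta+3C_2r_g$.

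In the adaptive version, the objective at $G$ is at most $2\eta+2C_2\max_gr_g$, and the same argument applies. Finally, replacing a profile by an entrywise lower bound only decreases $\Phi$ and $m_G$, so all three steps remain valid. ∎

### A.4 Proof of Theorem 3

Let $\ell=\lfloor d/2\rfloor$, so that $\ell\ge d/3$. Choose $2\ell$ shattered points $z_{j,\pm}\in g$, $j\le\ell$.

For the bound $\eta$, let every $q_i$ be uniform on $\{z_{1,+},z_{1,-}\}$, and let the corrupted datasets be fixed. The two targets with $p(z_{1,+}\mid g)=1/2\pm\eta$ on these points are admissible and generate the same data. For one of them, the error is at least $\eta$ with probability at least $1/2$. It remains to prove the bound $r/640$, for which all $q_i$ will equal $p(\cdot\mid g)$.

Put $D=d+\log(1/\delta)$, $\varepsilon=r/2$, $\gamma=\varepsilon/20$, $m_i=n\tau_i$ and $t_i=t(m_i,\varepsilon)$. By definition, $\varepsilon^2M(\varepsilon)<D$.

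**Step 1: choosing the sources to neutralize.** Let $f$ attain $M(\varepsilon)$. Form a random set $A\subseteq[K]$ by including each $i$ independently with probability $f_i$, and let $B$ be its complement. Write $m_B=\sum_{i\in B}m_i$. Let $\beta_i\sim\operatorname{Bernoulli}(t_i)$ be independent of each other and of $A$.

The sum $\sum_{i\in A}\beta_i$ is a sum of independent Bernoulli variables with mean at most $b$. So it is at most $b$ with probability at least $1/2$. By Markov's inequality, $m_B\le4M(\varepsilon)$ with probability at least $3/4$. Hence we can fix a partition $(A,B)$ with

$$\gamma^2m_B\le\frac D{100},\qquad \mathbb P\Big(\sum_{i\in A}\beta_i\le b\Big)\ge\frac14.\tag{7}$$

**Step 2: a family of targets.** For $\omega\in\{\pm1\}^\ell$, let $q_\omega(z_{j,\pm})=(1\pm\gamma\omega_j)/(2\ell)$. Let $P_{i,\omega}$ be the law of source $i$ when $q_i=q_\omega$. Writing $H=H(\omega,\omega')$ for the Hamming distance, shattering gives

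$$\sup_F|q_\omega(F)-q_{\omega'}(F)|=\gamma H/\ell.\tag{8}$$

For one example of source $i$, the Hellinger affinity between the two laws is at least $1-\tau_i\gamma^2H/\ell\ge\exp(-2\tau_i\gamma^2H/\ell)$. Affinity is multiplicative, and $\operatorname{TV}^2$ is at most one minus its square. So for any collection of sources with total expected count $m$,

$$\operatorname{TV}^2\le1-\exp(-4\gamma^2mH/\ell).\tag{9}$$

We claim that

$$\operatorname{TV}(P_{i,\omega},P_{i,\omega'})\le t_i\qquad\text{for all }\omega,\omega'.\tag{10}$$

If $m_i<1$, subadditivity gives $\operatorname{TV}\le\gamma m_i\le1-e^{-\varepsilon m_i}\le t_i$. If $m_i\ge1$, put $s=2\gamma\sqrt{m_i}\le\varepsilon\sqrt{m_i}$. Then (9) gives $\operatorname{TV}\le s$ and

$$1-\operatorname{TV}=\frac{1-\operatorname{TV}^2}{1+\operatorname{TV}}\ge e^{-s^2-s}\ge1-t_i.$$

**Step 3: two targets that the sources in $B$ do not separate.** Draw $\omega$ from a prior, and draw the datasets $S_B$ from $\prod_{i\in B}P_{i,\omega}$. Then draw $\omega'$ afresh from the posterior given $S_B$. The joint law is symmetric in $\omega,\omega'$.

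Let $\pi_j$ be the posterior probability of $\omega_j=1$. Then

$$\mathbb P(\omega_j\ne\omega_j')=\mathbb E[2\pi_j(1-\pi_j)]\ge\mathbb E[\pi_j\wedge(1-\pi_j)],$$

and the right side is the Bayes error for guessing $\omega_j$ from $S_B$.

If $d\ge\log(1/\delta)$, use the uniform prior. Here $D\le6\ell$. By (7) and (9), neighboring sign vectors give laws of $S_B$ at total variation distance at most $1/2$. By convexity of total variation, each Bayes error is at least $1/4$. Thus $\mathbb EH\ge\ell/4$, and $H\le\ell$ gives $\mathbb P(H\ge\ell/8)\ge1/7$.

If $d<\log(1/\delta)$, use the uniform prior on the two constant sign vectors. By (7) and (9), the Bayes error is at least $(1-\operatorname{TV}^2)/4\ge\delta^{0.08}/4$.

In both cases,

$$\mathbb P(H\ge\ell/8)\ge\pi:=\min\{1/7,\ \delta^{0.08}/4\}.\tag{11}$$

**Step 4: the adversary.** Given $(\omega,\omega',S_B)$, draw the pairs $(S_i,S_i')$, $i\in A$, independently from the standard maximal coupling of $P_{i,\omega}$ and $P_{i,\omega'}$. This coupling is symmetric in its two laws. Let $Y$ be the number of unequal pairs.

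The clean datasets are $S_1,\dots,S_K$. If $Y\le b$, the adversary submits $S_i'$ for each unequal pair and fills its remaining places with a fixed dataset. Otherwise it submits $b$ copies of that dataset. The $N$ datasets are presented in uniformly random order.

Conditionally on $\omega$ and the order, this is an admissible instance with a fixed clean set. Indeed, the clean datasets are independent with laws $P_{i,\omega}$. The adversary can draw $\omega'$ and the $S_i'$ from their conditional law given $\omega$ and the clean data.

Let $\Omega=\{Y\le b,\ H\ge\ell/8\}$. By (7), (10) and (11), $\mathbb P(\Omega)\ge\pi/4$. Exchanging $(\omega,(S_i)_{i\in A})$ with $(\omega',(S_i')_{i\in A})$ preserves the joint law and the event $\Omega$. On $\Omega$, it also preserves the multiset of presented datasets.

Call an output *bad for $\omega$* if its uniform error for $q_\omega$ is at least $\gamma/16=r/640$. On $\Omega$, every output is bad for $\omega$ or for $\omega'$, by (8). By the symmetry, these two possibilities have equal probability. So the output is bad for $\omega$ with probability at least $\pi/8$, which exceeds $\delta$ when $\delta\le1/100$. Fixing a suitable $\omega$ and order proves (a).

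**Step 5: learning.** Now take $\ell=d-1$, which again satisfies $\ell\ge d/3$. Let $\mathcal X$ be the disjoint union of $\{x_{j,\pm}:j\le\ell\}$ and $[0,1]$, and let all labels be $1$. Group $0$ has distribution $q_\omega$ on the finite part, and group $1$ is uniform on $[0,1]$.

For $v\in\{\pm1\}^\ell$ and $s\in[0,1]$, let $h_{v,s}$ accept exactly the points $x_{j,v_j}$ and the interval $[0,s]$. This class has VC dimension $\ell+1=d$.

Put $s^*=(1+\gamma)/2$. The acceptance rate of $h_{v,s}$ on group $0$ is $s^*-\gamma H(v,\omega)/\ell$. So $h^*=h_{\omega,s^*}$ has $\Gamma_p(h^*)=0$, and

$$\mathcal R_p(h_{v,s})-\mathcal R_p(h^*)=\gamma H(v,\omega)/\ell+p(a=1)\,\Gamma_p(h_{v,s}).$$

The quantity in (b) is therefore at least $\gamma H(v,\omega)/\ell$. Call $h_{v,s}$ bad for $\omega$ if $H(v,\omega)\ge\ell/16$. On $\Omega$, every output is bad for $\omega$ or for $\omega'$, and Step 4 applies unchanged. ∎

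### A.5 Proof of Theorem 1

We compute the rate of the constant profile $m_i=m>0$, for which

$$M(\varepsilon)=m\big(K-b/t(m,\varepsilon)\big)_+\le m(K-b).$$

Let $\varepsilon_b\ge0$ solve $\varepsilon_b(m\wedge\sqrt m)+\varepsilon_b^2m=\lambda$. For $\varepsilon\le\varepsilon_b$ we have $t(m,\varepsilon)\le b/K$, so $M(\varepsilon)=0$. For $\varepsilon\ge2\varepsilon_b$ we have $t(m,\varepsilon)\ge1-e^{-2\lambda}=b(2K-b)/K^2$, so $M(\varepsilon)\ge m(K-b)/2$. The last inequality is also true when $b=0$. Hence

$$r(D)\asymp1\wedge\Big(\sqrt{\frac D{(K-b)m}}+\varepsilon_b\Big).$$

Moreover, $\varepsilon_b$ is within a factor two of $\min\{\lambda/(m\wedge\sqrt m),\sqrt{\lambda/m}\}$. For $m\ge1$, this minimum is $(\lambda\wedge\sqrt\lambda)/\sqrt m$. For $m<1$, both this minimum and $(\lambda\wedge\sqrt\lambda)/m$ equal $1\wedge(\lambda/m)$ after truncation at one. Thus $r(D)\asymp\rho(m)$ whenever $D\asymp d+\log(1/\delta)$.

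Apply Theorem 2(b) to the groups $\mathcal Z$, $\{a=0\}$ and $\{a=1\}$. Each has $\eta_g\le\eta$. The first has constant profile $n$, and the other two have $m_i\ge n(\tau-\eta)\ge n\tau/2$. This gives both upper bounds.

For the fairness lower bound, apply Theorem 3(a) with $g=\{a=0\}$, $\tau_i=p(g)=\tau$, and one common known distribution on $\{a=1\}$. Estimating $\Gamma_p(h)$ is then equivalent to estimating $p(h(x)=1\mid a=0)$.

For the risk, apply Theorem 3(a) with $g$ equal to the whole space of pairs $(x,y)$. Then attach to every example an independent attribute with $\mathbb P(a=0)=\tau$, which an estimator could do itself.

The instances of A.4 satisfy $\operatorname{TV}(q_i,p(\cdot\mid g))\le\eta$, so in both cases they belong to the balanced setting. ∎

### A.6 Proof of Lemma 2

We first establish two properties of a single vote.

**Lemma 4.** *Let $c\ge1$.*

*(i) The function $\chi_c(z,\theta)=\psi_c(c\theta+\sqrt c\,z,\theta)$ is $1$-Lipschitz in each of $z\in\mathbb R$ and $\theta\in[0,1]$.*

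*(ii) If $0\le\theta\le1-\varepsilon$ and $X\sim\operatorname{Bin}(c,\theta+\varepsilon)$, then $\mathbb E\psi_c(X,\theta)\ge\frac5{12}(1\wedge\varepsilon\sqrt c)$.*

*Proof.* (i) Both $\phi$ and $\phi'$ are $1$-Lipschitz, which settles the claim for $z$. Put $z_j=z+(c\theta-j)/\sqrt c$. Let $B'\sim\operatorname{Bin}(c-1,\theta)$ and $\beta\sim\operatorname{Bernoulli}(\theta)$ be independent. Differentiating the binomial expectation gives

$$\partial_\theta\chi_c=\mathbb E\big[c\big(\phi(z_{B'+1})-\phi(z_{B'})\big)+\sqrt c\,\phi'(z_{B'+\beta})\big].$$

The first term equals $-\sqrt c\,\phi'(\zeta)$ for a point $\zeta$ within $1/\sqrt c$ of $z_{B'+\beta}$. So $|\partial_\theta\chi_c|\le1$.

(ii) Put $u=\varepsilon\sqrt c$. Raising $\theta$ while keeping $\theta+\varepsilon$ fixed can only lower the expectation, so we may assume $u\le1$.

Let $W=X-B$, where $B\sim\operatorname{Bin}(c,\theta)$ is independent of $X$. Then $W$ is a sum of $c$ i.i.d. variables in $\{-1,0,1\}$ for which $1$ is at least as likely as $-1$. Reversing all signs shows that $\mathbb P(W=j)\ge\mathbb P(W=-j)$ for $j>0$. The function $\phi(z)-z+z^3/6$ is odd, and nonnegative for $z\ge0$. Hence

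$$\mathbb E\phi(W/\sqrt c)\ge u-\frac{\mathbb EW^3}{6c^{3/2}}.$$

The mean of $W$ is $c\varepsilon$ and its variance is at most $c/2$. Its third cumulant is at most $c\varepsilon$, because $\theta(1-\theta)(1-2\theta)$ has derivative at most $1$ on $[0,1]$. Thus $\mathbb EW^3/c^{3/2}\le u/c+3u/2+u^3\le7u/2$, which proves the claim. ∎

We now prove Lemma 2. Discard the sources with $c_i=0$, and write

$$u_i=\varepsilon\sqrt{c_i},\qquad \bar w_i=u_i+u_i^2,\qquad \xi_i(F)=\frac{X_i(F)-c_iq_i(F)}{\sqrt{c_i}}.$$

Only events with $\min_iq_i(F)\ge\varepsilon$ matter, and all suprema below are over these. By monotonicity in $\theta$, it suffices to bound $\sum_iw_i\Psi_i(F)$ from below, where

$$\Psi_i(F)=\psi_{c_i}\big(X_i(F),q_i(F)-\varepsilon\big)=\chi_{c_i}\big(\xi_i(F)+u_i,\ q_i(F)-\varepsilon\big).$$

We split the sources into two parts. Sums and norms in each part refer to that part only.

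**1) Sources with $u_i\le8$.** Here $\bar w_i\le72(1\wedge u_i)$, so Lemma 4(ii) gives $\mathbb E\Psi_i(F)\ge2\kappa\bar w_i$.

Symmetrize over the sources, and apply vector contraction conditionally on the data, using Lemma 4(i). This gives

$$\mathbb E\sup_F\sum_iw_i\big(\mathbb E\Psi_i(F)-\Psi_i(F)\big)\le4\,\mathbb E\sup_F\sum_i\sigma_iw_i\xi_i(F)+4\,\mathbb E\sup_F\sum_i\sigma_i'w_iq_i(F).$$

Both expectations on the right are at most $C_0\sqrt d\,\|w\|_2$, by Lemma 1. For the first, condition on the signs and give every point of source $i$ the weight $\sigma_iw_i/\sqrt{c_i}$. For the second, write $q_i(F)=\mathbb E\mathbf 1_F(Z_i)$ with independent $Z_i\sim q_i$ and use Jensen's inequality.

Replacing source $i$ changes the supremum on the left by at most $2w_i$. By McDiarmid's inequality, with probability at least $1-e^{-L}$ this supremum is at most

$$C\sqrt{d+L}\,\|w\|_2\le\kappa\|w\|_2^2+C(d+L)\le\kappa\sum_iw_i\bar w_i+C(d+L).$$

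On that event, for all $F$,

$$\sum_iw_i\Psi_i(F)\ge\kappa\sum_iw_i\bar w_i-C(d+L)\ge\sum_iw_i\big(1-e^{-\kappa\bar w_i}\big)-C(d+L).$$

**2) Sources with $u_i>8$.** Let $A(F)=\{i:\xi_i(F)<-u_i/2\}$. For $i\notin A(F)$, the argument of $\phi$ in the definition of $\Psi_i(F)$ is at least $\pi/2$, unless the auxiliary binomial exceeds its mean by $u_i\sqrt{c_i}/4$. Hoeffding's inequality therefore gives $\Psi_i(F)\ge1-2e^{-u_i^2/8}$. Consequently,

$$\sum_iw_i\Psi_i(F)\ge\sum_iw_i\big(1-2e^{-u_i^2/8}\big)-2R,\qquad R=\sup_F\sum_{i\in A(F)}w_i.\tag{12}$$

Fix a set $A$ of these sources and let $c_A=\sum_{i\in A}c_i$. If $A\subseteq A(F)$, their pooled count in $F$ is at least $\varepsilon c_A/2$ below its mean. When $\varepsilon^2c_A\ge16C_0^2d$, Lemma 1 with $y=\varepsilon c_A/4$ bounds the probability that this happens for some $F$ by $e^{-\varepsilon^2c_A/8}$. So for every $A$,

$$\mathbb P\big(\exists F:A\subseteq A(F)\big)\le e^{2C_0^2d}\prod_{i\in A}e^{-u_i^2/8},\tag{13}$$

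since in the remaining case the right side is at least one.

Expanding $\prod_{i\in A(F)}\big(1+(e^{w_i/32}-1)\big)$ gives

$$e^{R/32}\le\sum_A\mathbf 1\{\exists F:A\subseteq A(F)\}\prod_{i\in A}\big(e^{w_i/32}-1\big).$$

Take expectations and use (13), together with $e^s-1\le se^s$ and $w_i\le2u_i^2$:

$$\mathbb Ee^{R/32}\le e^{2C_0^2d}\prod_i\Big(1+\big(e^{w_i/32}-1\big)e^{-u_i^2/8}\Big)\le\exp\Big(2C_0^2d+\frac1{32}\sum_iw_ie^{-u_i^2/16}\Big).$$

By Markov's inequality, $R\le\sum_iw_ie^{-u_i^2/16}+C(d+L)$ with probability at least $1-e^{-L}$. Inserting this in (12) gives, for all $F$,

$$\sum_iw_i\Psi_i(F)\ge\sum_iw_i\big(1-4e^{-u_i^2/16}\big)-C(d+L).$$

For $u_i>8$ we have $4e^{-u_i^2/16}\le e^{-u_i^2/32}\le e^{-\kappa\bar w_i}$. Adding the two parts proves the lemma. ∎

### A.7 Proof of Lemma 3

The case $m=0$ is trivial. Put

$$v=\varepsilon^2m,\qquad v_0=8/\kappa,\qquad \kappa_1=\frac{\kappa}{128(1+\sqrt{v_0})}.$$

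**1) The case $v\ge v_0$.** Let $y=T\wedge(\kappa v/8)$ and $U=1-(Y\wedge y)/y\in[0,1]$. If $c\ge m/2$, then $\bar w(c)\ge v/2$, so $U\le e^{-\kappa v/2}$. Chernoff's bound gives $\mathbb P(c<m/2)\le e^{-m/8}\le e^{-\kappa v/2}$. Thus $\mathbb EU\le2e^{-\kappa v/2}$. Since $\kappa v/8\ge1$, it follows that $e^y\,\mathbb EU\le e^{-\kappa v/4}$.

By convexity,

$$\mathbb Ee^{-Y}\le e^{-y}\,\mathbb Ee^{yU}\le e^{-y}\big(1+ye^y\,\mathbb EU\big)\le\exp\big(-y(1-e^{-\kappa v/4})\big).$$

Hence $-\log\mathbb Ee^{-Y}\ge\min\{T(1-e^{-\kappa v/4}),\ \kappa v/16\}$. This suffices, because $t(m,\kappa_1\varepsilon)\le1-e^{-2\kappa_1v}$ and $\kappa_1\le\kappa/16$.

**2) The case $v<v_0$.** Let $u=\varepsilon\sqrt{m\vee1}\le\sqrt{v_0}$. The Paley–Zygmund inequality gives

$$\mathbb P(c>m/2)\ge\frac m{4(m+1)}\ge\frac{m\wedge1}8.$$

On this event $c\ge(m\vee1)/2$, so $\bar w(c)\ge u/2$. Since $\kappa u/2\le1$, we then have $Y\ge y:=\frac\kappa8u(T\wedge u)$, and $y\le1$. Therefore

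$$-\log\mathbb Ee^{-Y}\ge\mathbb P(c>m/2)\,(1-e^{-y})\ge\frac{(m\wedge1)\,y}{16}=\frac\kappa{128}\min\big\{T\varepsilon(m\wedge\sqrt m),\ v\big\}.$$

Finally, $v=u\,\varepsilon(m\wedge\sqrt m)$, so

$$t(m,\kappa_1\varepsilon)\le\kappa_1(1+u)\,\varepsilon(m\wedge\sqrt m)\le\frac\kappa{128}\,\varepsilon(m\wedge\sqrt m).$$

Together with $\kappa_1^2\le\kappa/128$, this proves the lemma. ∎
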